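# A short proof of the encoding-dependent generalization bounds for parametrized quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caro, Gil-Fuster, Meyer, Eisert and Sweke bounded the generalization gap of a parametrized quantum circuit (PQC) in terms of the number of frequencies that its data encoding generates. We give a short proof of their bounds from first principles. One second-moment computation covers both of their function classes, for arbitrary real frequencies. One inequality, which exchanges a training example for a random sign, then lets a single induction do the work of symmetrization, contraction and concentration. One count handles all three polynomially growing encoding families. The resulting bounds have explicit constants and no logarithmic factors in the number of frequencies.

## 1 Introduction

A quantum circuit that learns from classical data must first encode that data. When the encoding gates are Hamiltonian evolutions, the output is a generalized trigonometric polynomial (GTP), and the Hamiltonians determine its frequency set $\Omega$ [2, 3]. Caro et al. [1] showed that they also control generalization: with $m$ training examples, the true risk exceeds the empirical risk by at most roughly $\sqrt{|\Omega|/m}$, whatever the trainable gates are.

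Their argument has two branches. One embeds GTPs into neural networks, and the other uses covering nets and chaining. Later work shortened the first branch by treating the circuit as a linear model [4, 5]. That shortcut does not recover the second branch, and it still rests on the general theory of Rademacher complexity.

In this work, we prove the conclusions of both branches together, without that theory. For a loss that is $L$-Lipschitz and takes values in $[0,c]$, we obtain

$$
R(f)-\hat R_S(f)\le 2LB\sqrt{\frac{|\Omega|}{m}}+c\sqrt{\frac{\log(1/\delta)}{2m}}, \tag{1}
$$

where $B$ may bound either the coefficients of $f$ or its values. The most advanced tool is Hoeffding's lemma for a single bounded random variable, and we include its proof.

### 1.1 Structure of this work

Section 2 states the results to be proved, and Section 3 connects them to circuits. Section 4 reviews earlier proofs and the ideas that we borrow. Section 5 proves Eq. (1), and Section 6 applies it to specific encodings. Section 7 compares the proofs, and Section 8 concludes.

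## 2 Motivation: The generalization bounds to be proved

Let $\mathcal X=[0,2\pi)^d$, let $P$ be a probability measure on $\mathcal X\times\mathbb R$, and let $S=(z_1,\dots,z_m)$ consist of independent samples $z_i=(x_i,y_i)\sim P$. Throughout, the loss $\ell:\mathbb R\times\mathbb R\to[0,c]$ is measurable and $L$-Lipschitz in its second argument. The risk and the empirical risk of $f$ are

$$
R(f)=\mathbb E_{(x,y)\sim P}\,\ell(y,f(x)),\qquad \hat R_S(f)=\frac1m\sum_{i=1}^m\ell(y_i,f(x_i)).
$$

Let $\Omega\subset\mathbb R^d$ be finite, with $0\in\Omega=-\Omega$, and let $\Omega_+$ contain one vector from each nonzero pair $\pm\omega$. A real GTP with frequencies in $\Omega$ is a function on $\mathcal X$ of the form

$$
f(x)=\frac{a_0}{2}+\sum_{\omega\in\Omega_+}\big(a_\omega\cos(\omega\cdot x)+b_\omega\sin(\omega\cdot x)\big). \tag{2}
$$

It has $|\Omega|$ real coefficients. Ref. [1] studies two classes of such functions:

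- $\mathcal H_\Omega^B$ consists of those whose coefficient vector has Euclidean norm at most $B$.
- $\mathcal F_\Omega^B$ consists of those with $\|f\|_\infty=\sup_{x\in\mathcal X}|f(x)|\le B$.

The main results of Ref. [1] say that, with probability at least $1-\delta$ and uniformly over the relevant class,

$$
R(f)-\hat R_S(f)\le\mathcal O\left(\frac{LC}{\sqrt m}+c\sqrt{\frac{\log(1/\delta)}{m}}\right).
$$

Theorem 7 there concerns $\mathcal H_\Omega^B$. With $K=\sum_{p=1}^d\max_{\omega\in\Omega}|\omega_p|$, it has

$$
C=\min\Big\{\max\{K,B\sqrt{|\Omega|}\}\sqrt{\log(2d)},\;B\sqrt{|\Omega|\log|\Omega|}\Big\}. \tag{3}
$$

Theorem 11 concerns $\mathcal F_\Omega^B$. For any $\tilde B$ with $\mathcal F_\Omega^B\subseteq\mathcal H_\Omega^{\tilde B}$, it has

$$
C=B\sqrt{|\Omega|\,(\log|\Omega|+\log\tilde B)}. \tag{4}
$$

Corollary 15 specializes these bounds to four families of encodings, which we recall in Section 6.

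As usual in $\mathcal O$-notation, the logarithmic factors are understood to be bounded below by a positive constant. Both values of $C$ are then at least a constant times $B\sqrt{|\Omega|}$. Two tasks therefore suffice:

*(a) Prove Eq. (1) for both classes and every $\Omega$.*

*(b) Bound $|\Omega|$ for the four families of encodings.*

## 3 Model classes defined by parametrized quantum circuits

Consider a circuit with $N$ encoding gates, the $j$-th of which encodes the coordinate $x^{(p_j)}$ through a Hamiltonian $H_j$:

$$
U_\theta(x)=W_N(\theta)\,e^{-\mathrm i x^{(p_N)}H_N}\cdots W_1(\theta)\,e^{-\mathrm i x^{(p_1)}H_1}\,W_0(\theta).
$$

The $W_j(\theta)$ are arbitrary unitaries that do not depend on $x$. For an observable $M$ with operator norm $\|M\|_\infty$, the model is $f_\theta(x)=\langle0|U_\theta(x)^\dagger MU_\theta(x)|0\rangle$.

Following Refs. [2, 3], insert the spectral decomposition of every encoding gate into both $U_\theta$ and $U_\theta^\dagger$. This writes $f_\theta$ as a linear combination of the functions

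$$
\exp\Big(-\mathrm i\sum_{j=1}^N(\lambda_j-\lambda_j')\,x^{(p_j)}\Big),\qquad \lambda_j,\lambda_j'\in\operatorname{spec}(H_j).
$$

Their frequencies form the set $\Omega=\Omega^{(1)}\times\dots\times\Omega^{(d)}$, where

$$
\Omega^{(p)}=\Big\{\sum_{j:\,p_j=p}(\lambda_j-\lambda_j')\;\Big|\;\lambda_j,\lambda_j'\in\operatorname{spec}(H_j)\Big\}. \tag{5}
$$

Since $f_\theta$ is real, taking real parts puts it in the form (2). Since it is an expectation value of $M$, we conclude that

$$
f_\theta\in\mathcal F_\Omega^{\|M\|_\infty}\quad\text{for every }\theta. \tag{6}
$$

## 4 Prior and related work

We first describe the existing proofs and then the classical sources of our argument. No result from this section is assumed later.

### 4.1 Encoding-dependent bounds

Ref. [1] derives Eq. (3) from Rademacher bounds for neural networks and Massart's lemma. It derives Eq. (4) from a volumetric covering bound and Dudley's theorem.

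Mangini [4, Appendix B.1] instead treats re-uploading circuits as linear models with features. The shortest argument that we know is that of Sen and Mukherjee [5, Proposition 1]. For circuits with integer frequencies, they obtain Eq. (1) with the same constants. They use Parseval's identity and Cauchy–Schwarz, and then invoke Talagrand's contraction lemma and the Rademacher generalization theorem. The latter in turn rests on symmetrization and McDiarmid's inequality [7].

Mhiri et al. [6] bound the Euclidean norm of a circuit's Fourier coefficients by the norm of the observable, for any Hamiltonian encoding. Together with Eq. (3), this already covers circuits with non-integer frequencies, so we do not claim that extension as new.

Coefficient bounds of this kind do not give Eq. (4). For $\Omega=\{0,\pm\eta\}$, the function $B\sin(\eta x)/(2\pi\eta)$ lies in $\mathcal F_\Omega^B$, while its coefficient diverges as $\eta\to0$. The linear-model bound grows in proportion to $\tilde B$, whereas Eq. (4) allows only $\sqrt{\log\tilde B}$.

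### 4.2 Ideas from statistical learning theory

Lemma 1 below is the classical computation for linear classes [8]. Performing it in an orthogonal basis of a finite-dimensional function space is also classical; see Koltchinskii [9].

Lemma 2 combines two known devices. One is the renaming of independent samples used in stability analysis by Bousquet and Elisseeff [10]. The other is the two-point comparison in proofs of the contraction lemma [11, 12].

The exponential-moment iteration in Theorem 3 is the one behind the inequalities of Hoeffding and McDiarmid [13, 14]. Potentials in which future examples carry random signs occur in online learning [15], and Maurer and Pontil [16] use a related coordinatewise induction for symmetrization.

The inequality that these steps yield is the familiar one. Our contribution is the short route to it through Lemma 2, and the resulting elementary proof of all three main statements of Ref. [1].

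## 5 Generalization bounds for generalized trigonometric polynomials

We first show that GTPs correlate weakly with random signs. We then pass from random signs to training examples, one example at a time. Below, $\sigma,\sigma_1,\dots,\sigma_m$ are uniform in $\{-1,1\}$ and independent of each other and of the data.

### 5.1 Correlation with random signs via a change of basis

**Lemma 1 (Correlation of GTPs with random signs).** *Let $\mathcal F$ be $\mathcal H_\Omega^B$ or $\mathcal F_\Omega^B$. For all $x_1,\dots,x_m\in\mathcal X$,*

$$
\mathbb E\,\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_if(x_i)\le B\sqrt{m|\Omega|}.
$$

*Proof.* We claim that there are at most $|\Omega|$ vectors $v_j\in\mathbb R^m$, each of length at most $\sqrt m$, such that every $f\in\mathcal F$ satisfies

$$
(f(x_1),\dots,f(x_m))=\sum_jw_jv_j\quad\text{for some }w\text{ with }\|w\|_2\le B.
$$

For $\mathcal H_\Omega^B$, take the vectors of values of $\tfrac12$, $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$ at the $m$ points. For $\mathcal F_\Omega^B$, take an orthogonal basis of the span of those vectors, with all lengths equal to $\sqrt m$. In that basis, $\|w\|_2^2=\frac1m\sum_if(x_i)^2\le B^2$.

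Write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_m)$. By the Cauchy–Schwarz and Jensen inequalities, the expectation in the lemma is at most

$$
B\,\Big(\sum_j\mathbb E\,\langle\boldsymbol\sigma,v_j\rangle^2\Big)^{1/2}=B\,\Big(\sum_j\|v_j\|_2^2\Big)^{1/2}\le B\sqrt{m|\Omega|}.\qquad\square
$$

### 5.2 Generalization via exchanging one example at a time

For $z=(x,y)$, put $g_f(z)=R(f)-\ell(y,f(x))$. The generalization gap of $f$ is then $\frac1m\sum_i g_f(z_i)$.

**Lemma 2 (Exchanging an example for a sign).** *Let $F$ be a nonempty finite set of bounded measurable functions on $\mathcal X$, let $u:F\to\mathbb R$ be arbitrary, and let $z=(x,y)\sim P$. Then*

$$
\mathbb E_z\max_{f\in F}\big[u(f)+g_f(z)\big]\le\mathbb E_{z,\sigma}\max_{f\in F}\big[u(f)+2L\sigma f(x)\big].
$$

*Proof.* Let $h\in F$ be the maximizer on the left, with ties broken by a fixed order. Let $h'$ have the same distribution as $h$ and be independent of $z$. Then $\mathbb E\,u(h)=\mathbb E\,u(h')$ and $\mathbb E\,R(h)=\mathbb E\,R(h')=\mathbb E\,\ell(y,h'(x))$. Hence the left side equals

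$$
\mathbb E\Big[\frac{u(h)+u(h')}2+\ell(y,h'(x))-\ell(y,h(x))\Big]\le\mathbb E\Big[\frac{u(h)+u(h')}2+L\,|h'(x)-h(x)|\Big].
$$

For each outcome, relabel $h,h'$ as $h_+,h_-$ so that $h_+(x)\ge h_-(x)$. The last bracket becomes

$$
\tfrac12\big[u(h_+)+2Lh_+(x)\big]+\tfrac12\big[u(h_-)-2Lh_-(x)\big]\le\mathbb E_\sigma\max_{f\in F}\big[u(f)+2L\sigma f(x)\big].\qquad\square
$$

Because $u$ is arbitrary, it can hold the contributions of all the other examples. This is what lets us iterate the lemma.

**Theorem 3 (Generalization bound for GTPs).** *Let $\mathcal F$ be $\mathcal H_\Omega^B$ or $\mathcal F_\Omega^B$. For every $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim P^m$, Eq. (1) holds for all $f\in\mathcal F$.*

*Proof.* It suffices to treat nonempty finite subsets $F\subseteq\mathcal F$. Indeed, $\mathcal F$ lies in a finite-dimensional space, so it contains a sequence that is dense for $\|\cdot\|_\infty$. The gap is continuous in this norm. The failure event for $\mathcal F$ is therefore the increasing union of the failure events for the initial segments of the sequence.

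For $0\le k\le m$, define

$$
\Phi_k(z_1,\dots,z_k)=\mathbb E\,\max_{f\in F}\Big[\sum_{i\le k}g_f(z_i)+2L\sum_{i>k}\sigma_if(x_i)\Big],
$$

where the expectation is over the pairs $(z_i,\sigma_i)$ with $i>k$. At the two ends, Lemma 1 and the definition of $g_f$ give

$$
\Phi_0\le2LB\sqrt{m|\Omega|},\qquad\Phi_m=m\max_{f\in F}\big[R(f)-\hat R_S(f)\big]. \tag{7}
$$

Fix $k\ge1$ and $z_1,\dots,z_{k-1}$. Apply Lemma 2 to $z_k$, with $u(f)$ the sum of the terms of index $i\ne k$, and then average over the pairs with $i>k$. This gives

$$
\mathbb E_{z_k}\Phi_k\le\Phi_{k-1}.
$$

Moreover, changing $z_k$ changes each $g_f(z_k)$, and hence $\Phi_k$, by at most $c$. So Hoeffding's lemma (Lemma 7 in Appendix A) yields, for every $t>0$,

$$
\mathbb E_{z_k}e^{t\Phi_k}\le e^{t\Phi_{k-1}+t^2c^2/8}.
$$

Using this for $k=m,\dots,1$ and applying Markov's inequality, we get

$$
\Pr[\Phi_m>\Phi_0+a]\le e^{-ta+mt^2c^2/8}.
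$$

The right side equals $\delta$ for $a=c\sqrt{m\log(1/\delta)/2}$ and $t=4a/(mc^2)$. By Eq. (7), this is the claim. $\square$

Theorem 3 implies Theorems 7 and 11 of Ref. [1], as explained in Section 2. It also gives the corresponding sample-size bounds.

**Corollary 4 (Sufficient number of training examples).** *Let $\varepsilon>0$ and suppose that*

$$
m\ge\frac{8L^2B^2|\Omega|+c^2\log(1/\delta)}{\varepsilon^2}.
$$

*Then, for either class, with probability at least $1-\delta$ every $f$ in the class satisfies $R(f)-\hat R_S(f)\le\varepsilon$.*

*Proof.* Square the right side of Eq. (1) and use $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$. $\square$

## 6 Encoding-dependent bounds for parametrized quantum circuits

It remains to count frequencies. For repeated encodings, a frequency depends only on the net number of times that each eigenvalue is used.

**Lemma 5 (Number of frequencies).** *Suppose that, for each coordinate, the Hamiltonians encoding it have at most $r+1$ distinct eigenvalues altogether. Then $|\Omega|\le(1+2N/d)^{rd}$.*

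*Proof.* Fix a coordinate $p$ that is encoded by $N^{(p)}$ gates. Choose distinct numbers $\mu_0,\dots,\mu_r$ that include all their eigenvalues. For a sum in Eq. (5), let $n_s$ be the number of $\lambda_j$ equal to $\mu_s$ minus the number of $\lambda'_j$ equal to $\mu_s$. The sum is then $\sum_sn_s\mu_s$.

The integers $n_s$ lie in $[-N^{(p)},N^{(p)}]$ and add up to zero, so $n_1,\dots,n_r$ determine the sum. Thus $|\Omega^{(p)}|\le(2N^{(p)}+1)^r$. Multiply over $p$ and apply the arithmetic–geometric mean inequality, using $\sum_pN^{(p)}=N$. $\square$

As in Ref. [1], a Hamiltonian is called $\kappa$-local if it acts on at most $\kappa$ qubits.

**Corollary 6 (Generalization bound for PQCs).** *Fix a circuit as in Section 3 whose encoding belongs to one of the families in Table 1. For every $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $\theta$ satisfy*

$$
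R(f_\theta)-\hat R_S(f_\theta)\le\frac{2L\|M\|_\infty}{\sqrt m}\,\Gamma+c\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

**Table 1.** The factor $\Gamma$ and its counterpart $\Gamma_0$ in Corollary 15 of Ref. [1].

| Encoding strategy | $\Gamma$ | $\Gamma_0$ |
|---|---|---|
| (a) Tensor products of Pauli operators | $(1+2N/d)^{d/2}$ | $(N/d)^{d/2}$ |
| (b) One repeated Hamiltonian per coordinate, with at most $T$ distinct positive eigenvalue differences | $(1+2N/d)^{Td/2}$ | $(N^{2T-1}/d)^{d/2}$ |
| (c) One repeated $\kappa$-local Hamiltonian per coordinate | $(1+2N/d)^{(2^\kappa-1)d/2}$ | $(N^{2^{\kappa+1}-1}/d)^{d/2}$ |
| (d) Arbitrary $\kappa$-local Hamiltonians | $2^{\kappa N}$ | $2^{\kappa N}$ |

*Proof.* By Eq. (6) and Theorem 3, we only need $|\Omega|\le\Gamma^2$. The first three cases are instances of Lemma 5.

(a) All eigenvalues are $\pm1$, so we take $r=1$.

(b) Subtracting the smallest eigenvalue from each of the others gives distinct positive differences, so we take $r=T$.

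(c) There are at most $2^\kappa$ eigenvalues, so we take $r=2^\kappa-1$.

(d) Each of the $N$ pairs $(\lambda_j,\lambda_j')$ has at most $4^\kappa$ values, so $|\Omega|\le4^{\kappa N}$. $\square$

### 6.1 Comparison with the original rates

For $N\ge\max\{d,3\}$ we have $1+2N/d\le3N/d\le N^2$. For every $r\ge1$, it follows that

$$
(1+2N/d)^r\le3N^{2r-1}/d.
$$

Hence $\Gamma\le3^{d/2}\Gamma_0$ in cases (a)–(c), while $\Gamma=\Gamma_0$ in case (d). The rates of Ref. [1] are asymptotic in $N$ and suppress constants that depend on $d$. For example, the Pauli count $\prod_p(2N^{(p)}+1)$ appears there as $\mathcal O((N/d)^d)$. Corollary 6 therefore implies all four parts of their Corollary 15, and it does not need their assumption of integer frequencies.

Counting eigenvalues rather than their differences matters in case (c). The count in Ref. [1] gives the exponent $2T-1$, and a $\kappa$-local Hamiltonian can have $T=\binom{2^\kappa}{2}$. For $\kappa\ge2$, that count alone does not reach the stated exponent $2^{\kappa+1}-1$. Lemma 5 does.

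## 7 Discussion

Table 2 lists what each proof needs, including the results that it cites.

**Table 2.** Ingredients of the three proofs.

| Step | Caro et al. [1] | Sen and Mukherjee [5] | This work |
|---|---|---|---|
| Bounded coefficients | Two network embeddings, network complexity bounds, Massart's lemma | Cauchy–Schwarz | Cauchy–Schwarz |
| Bounded values | Covering nets and Dudley's theorem | Parseval's identity, for integer frequencies only | The same computation in an orthogonal basis |
| From signs to risk | Symmetrization, contraction, McDiarmid's inequality | Symmetrization, contraction, McDiarmid's inequality | Lemma 2 and one induction |
| Counting frequencies | Weak compositions and a count within each part | Lattice bounds that depend on the eigenvalues | Net multiplicities of the eigenvalues |

There are two main savings. First, Lemma 1 takes orthogonality with respect to the sample. Periodicity and the size of the Fourier coefficients then play no role for $\mathcal F_\Omega^B$, so chaining is unnecessary. A reader who grants the textbook results cited in Ref. [5] obtains the whole of Theorem 3 from Lemma 1 alone.

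Second, those textbook results are themselves unnecessary. Their usual proofs involve a ghost sample with random swaps, one induction over the examples for contraction, and another for concentration. Lemma 2 is about as long as the inductive step of the contraction lemma, but it applies directly to the centered loss. It can therefore be inserted into the concentration induction, and the other two arguments drop out.

We have not rederived the intermediate metric entropy estimate of Ref. [1], which this proof bypasses. Nor have we treated its side remarks on other coefficient norms and Hölder losses.

## 8 Conclusion

The generalization theorems of Ref. [1] follow from a second-moment computation and an exchange inequality applied once per training example. The circuit enters through only two facts: its outputs are bounded by $\|M\|_\infty$, and as functions of the data they lie in a space of dimension at most $|\Omega|$. An elementary count of $|\Omega|$ then gives all four encoding-dependent rates.

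## Appendix A: An auxiliary result from probability theory

**Lemma 7 (Hoeffding's lemma [13]).** *If a random variable $X$ takes values in an interval of length $c$, then $\mathbb E\,e^{tX}\le e^{t\,\mathbb EX+t^2c^2/8}$ for all $t\in\mathbb R$.*

*Proof.* We recall the standard argument. The function $\psi(t)=\log\mathbb E\,e^{tX}$ satisfies $\psi(0)=0$ and $\psi'(0)=\mathbb EX$. Its second derivative is the variance of $X$ under the probability measure with density $e^{tX-\psi(t)}$. This variance is at most $c^2/4$, because $X$ stays within $c/2$ of the midpoint of the interval. Taylor's theorem gives the claim. $\square$
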